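\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Dom}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Gen}{\mathcal{G}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\LAST}{\mathit{LAST}}
\newcommand{\COUNT}{\mathit{COUNT}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\PE}{\tilde{\exists}}
\newcommand{\PA}{\tilde{\forall}}
\newcommand{\Tower}{\textsc{Tower}}
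\newcommand{\problem}[3]{\par\smallskip\noindent\fbox{\parbox{0.97\linewidth}{\textbf{#1 problem:}\\ \textsc{Input}: #2\\ \textsc{Problem}: #3}}\par\smallskip}

\title{Nested hyper parametric timed CTL:\\ a polarity dichotomy, and synthesis up to a relative tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyper parametric timed CTL (HyperPTCTL), due to Waga and Andr\'e, compares several executions of a parametric timed automaton under unknown timing bounds.
Their algorithms exclude nested temporal operators, and hence all alternation of path quantifiers.
We study the full logic, with its $\LAST$ and $\COUNT$ predicates.
Each occurrence of a bound has a sign, which tells whether increasing it helps or hurts satisfaction.
We classify the fragments obtained by prescribing which non-negative linear terms may occur with which sign.
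Model checking is decidable if and only if no parameter may occur with both signs and, over dense time, all non-zero constants in bounds have the same sign.
The decidable side allows any number of clocks and any alternation of path and parameter quantifiers, and it is \Tower-complete.
Without the sign condition, dense-time model checking is at least as hard as second-order arithmetic, already for a fixed one-clock automaton and no parameters.
Nevertheless, for every automaton and every formula, parameter synthesis can be carried out up to any prescribed relative perturbation of the timing bounds, constants included.
Neither time nor the parameters need to be bounded.
This gives a semi-algorithm for exact model checking of the full logic, which terminates whenever the answer is stable under small relative perturbations.
\end{abstract}

\section{Introduction}

Parametric timed automata (PTAs)~\cite{AHV93} are timed automata (TAs)~\cite{AD94} in which some timing bounds are left unknown.
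One then asks for which values of these bounds a specification holds.

Many specifications, notably in security, relate several executions to one another.
Waga and Andr\'e~\cite{WA24} introduced HyperPTCTL to state such hyperproperties of PTAs.
They also defined an extension, Ext-HyperPTCTL, which counts events and compares the dates of their latest occurrences.
Their semi-algorithms and decidability results concern the \emph{nest-free} fragment, which they reduce to a single-path logic by self-composition.

In this logic, path quantifiers are attached to temporal operators.
A nest-free formula therefore cannot say ``for every execution there is another one such that\dots'', which is the usual shape of opacity and of generalized non-interference.
Waga and Andr\'e leave open the design of a semi-algorithm for the full logic.
They also ask for further decidable subclasses, obtained for instance by forbidding equality as in~\cite{BR07}, or by restricting formulas as in~\cite{BlT09}.

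We answer these questions for the full logic.
The relevant notion is the \emph{sign} of an occurrence of a bound.
It depends on the direction of the comparison, on the enclosing negations and, for a bound of the model, on the path quantifier that uses it.
An instance is \emph{polarized} if no parameter has both signs and, over dense time, the time unit does not have both signs either.
We show that polarized instances are decidable, and that every other prescription of terms and signs is undecidable, even without equality.

Over discrete time, polarization places no condition on constants, so it admits every TA as a model.
Over dense time it is a strong condition: if a formula quantifies paths both universally and existentially, then each bound of the model has both signs.
Our second result applies to these instances too.
For any instance and any $\varepsilon>0$, we compute a set of correct valuations that contains every valuation that stays correct when all timing bounds are tightened by a factor $1+\varepsilon$.
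This is possible even though correctness of one given valuation is, in general, not even arithmetical.

Both positive results come from one reduction.
We translate the instance into a monadic second-order logic with distances.
We then measure each distance by counting the marks of a periodic \emph{ruler}, whose step is proportional to the bound being tested.
The rulers are fixed before any path is chosen, so they do not interfere with alternation.
What remains is an $\omega$-regular property of the rulers alone, and we choose the rulers so that it depends on finitely many linear inequalities between the bounds.

\subsection{Contributions}

Unless a restriction is stated, the following hold over dense or discrete time, with rational or integer parameters.
\begin{enumerate}
\item For all PTAs and all Ext-HyperPTCTL formulas, synthesis up to a relative tolerance on all timing bounds is computable (Theorem~\ref{thm:synthesis}). This gives a semi-algorithm for exact model checking that terminates on all stable instances (Corollary~\ref{cor:semi}).
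\item Over dense time, exact model checking is at least as hard as second-order arithmetic (Theorem~\ref{thm:arith}). Hence no sound semi-algorithm terminates on all positive instances, or on all negative ones.
\item Exact model checking of polarized instances is \Tower-complete (Theorem~\ref{thm:polarized}). Over discrete time, with integer parameters, their solution sets are computable when all free parameters have the same sign (Corollary~\ref{cor:exact}).
\item Among the fragments defined by the non-negative linear terms allowed with each sign, the polarized ones are exactly the decidable ones (Theorem~\ref{thm:dichotomy}).
\end{enumerate}

We know of no earlier decidability result for parametric timed hyperproperties with alternating path quantifiers.

\section{Related works}

\subsection{Parametric timed formalisms}

Reachability-emptiness is undecidable for PTAs~\cite{AHV93}.
Over discrete time it is decidable with two parametric clocks and one parameter (see~\cite{GH21}), and a recent preprint proves it undecidable with two clocks and two parameters~\cite{TW26}.
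Parametric TCTL with integer parameters is decidable on TAs~\cite{BDR08}.
On bounded parameter domains, terminating algorithms compute under-approximations that contain all integer solutions, for reachability, unavoidability and trace preservation~\cite{ALR23}.

The idea of giving each parameter a single direction is not ours.
It defines L/U-PTAs~\cite{HRSV02} and parametric LTL~\cite{AETP01}, and Bozzelli and La~Torre~\cite{BlT09} combine the two for linear-time properties.
Nested TCTL is undecidable even for U-PTAs~\cite{ALR18}.
In our terms, the parameters of the model then have both signs.

Our rulers are a multi-scale form of the alternating-color technique of Kupferman, Piterman and Vardi~\cite{KPV09}.
That technique has been used to approximate optimal bounds within a factor of two~\cite{TWZ16} and to decide parametric interval logics~\cite{BP22}.
The closest results to the discrete-time half of Theorem~\ref{thm:polarized} are Colcombet's regular cost functions~\cite{Col09} and his magnitude monadic logic~\cite{Col13}, which decides alternating quantification over monotone cardinality bounds on finite words.
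Here executions are infinite and time may be dense.
On the other hand we only measure time, which all paths share, and this is why ordinary finite monoids suffice.

\subsection{Timed hyperproperties}

Without parameters, dense-time hyperlogics are undecidable in general, and become decidable over a bounded time horizon~\cite{HZJ21,DZCV24}.
The procedure of~\cite{DZCV24} also goes through monadic logic.
Over discrete time, alternation is handled in~\cite{BPS20}, again without parameters.
Second-order arithmetic is known to be the complexity of model checking asynchronous HyperLTL~\cite{RZ26}.

\subsection{Robustness}

Perturbed semantics for timed and hybrid automata were studied by Puri~\cite{Pur00} and Fr\"anzle~\cite{Fra99}, among others.
Our approximation guarantee follows the pattern of $\delta$-decidability~\cite{GAC12}, which is stated for bounded quantifiers and absolute errors.
Distances between non-parametric TAs can be approximated although they cannot be computed~\cite{CIM14}.
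Henzinger and Raskin~\cite{HR00} showed that undecidability survives infinitesimal perturbations, by encoding data in short intervals in place of points.
We borrow this device in Lemma~\ref{lem:tiling}.

\section{Preliminaries}

\subsection{Time, parameters, and terms}

The time domain $\T$ is $\R_{\ge0}$ (dense time) or $\N$ (discrete time).
The parameter domain $\Dom$ is $\Q_{\ge0}$ or $\N$.
Given a finite set $P$ of parameters, a \emph{valuation} is a map $v\colon P\to\Dom$.

A \emph{term} is an expression $b=\sum_{p\in P}\alpha_p p+a$ with $\alpha_p,a\in\N$, and $b(v)$ is its value under~$v$.
The term \emph{contains} $p$ if $\alpha_p>0$, and it \emph{contains the unit} if $a>0$.
The symbol $\bowtie$ ranges over $\{<,\le,=,\ge,>\}$.

A set of valuations is \emph{linear} if it is given by a first-order formula over $(\Dom,+,<,0,1)$.
Both of these theories are decidable in elementary time.
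For $\Dom=\Q_{\ge0}$, quantifier elimination turns a linear set into a finite union of rational polyhedra.

\subsection{Parametric timed automata}

\begin{definition}[PTA]
A PTA $\A$ consists of finite sets of propositions, locations, clocks, parameters and edges, together with an initial location~$\ell_0$.
A \emph{guard} is a conjunction of comparisons $c\bowtie b$ between a clock and a term.
Each location carries a set of propositions and a guard, called its \emph{invariant}.
An edge $(\ell,g,R,\ell')$ has a source, a guard, a set of clocks to reset, and a target.
\end{definition}

Fix a valuation.
A \emph{state} is a location together with a value in $\T$ for each clock.
A \emph{run} alternates delays, during which all clocks grow at rate one, and edges.
An edge can be taken when its guard holds, and it sets the clocks in $R$ to zero.
The invariant of the current location must hold in every state visited.
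We use one initial location for simplicity; several would only add a finite Boolean combination.

The semantics of~\cite{WA24} orders the transitions that different paths take at the same date.
We record this order by giving each transition a rank.

\begin{definition}[instants and paths]
An \emph{instant} is a pair $x=(t,r)\in\T\times\Q$, with \emph{date} $\tau(x)=t$ and \emph{rank}~$r$.
Instants are ordered lexicographically.
A set of instants, or of dates, is \emph{locally finite} if it has finitely many elements before each date.

Let $s$ be a state and $x_0$ an instant.
A \emph{path from $(s,x_0)$} consists of instants $x_0<x_1<x_2<\cdots$ with $\tau(x_i)\to\infty$ and edges $e_1,e_2,\dots$, such that waiting $\tau(x_i)-\tau(x_{i-1})$ and then taking $e_i$, for $i=1,2,\dots$, is a run from~$s$.
The instants $x_1,x_2,\dots$ are its \emph{steps}.
Its \emph{state at} $x\ge x_0$ is the state reached at date $\tau(x)$ after all the steps $x_i\le x$.
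\end{definition}

\section{Ext-HyperPTCTL with signs and tolerances}

\subsection{Syntax}

\begin{definition}[syntax, after~\cite{WA24}]
Temporal-level formulas $\varphi$ and top-level formulas $\psi$ are given by
\begin{align*}
\varphi &::= \top \mid \sigma_\pi \mid \chi \mid \LAST(\sigma_\pi)-\LAST(\sigma'_{\pi'})\bowtie b \mid \neg\varphi \mid \varphi\lor\varphi \mid Q\pi_1,\dots,\pi_n.\ \varphi\Until_{\bowtie b}\varphi,\\
\psi &::= \varphi \mid b\bowtie b' \mid \neg\psi \mid \psi\lor\psi \mid \PE p\,\psi .
\end{align*}
Here $Q\in\{\exists,\forall\}$, $\sigma,\sigma'$ are propositions, $\pi,\pi',\pi_i$ are path variables, and $b,b'$ are terms.
A \emph{counting predicate} $\chi$ compares a natural number either with a non-negative integer combination of expressions $\COUNT(\sigma_\pi)$, or with an arbitrary integer combination of them taken modulo a constant.
Each path variable is quantified once and is used only in the scope of its quantifier.
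\end{definition}

We write $\Diamond_{\bowtie b}\varphi$ for $\top\Until_{\bowtie b}\varphi$, $\exists\pi.\,\square\varphi$ for $\neg\forall\pi.\,\Diamond\neg\varphi$, and $\PA p$ for $\neg\PE p\neg$.
An omitted subscript is ${\ge}\,0$.

We allow terms in some places where~\cite{WA24} allows only a parameter or a constant.
Conversely, \cite{WA24} allows a difference $b-b'$ on the right of a $\LAST$ comparison.
Such a difference is removed at the top level with a fresh quantified parameter~$q$, by distinguishing the cases $b=b'+q$ and $b'=b+q$.
In the second case the two $\LAST$ operands are exchanged and the comparison is reversed.

\subsection{Semantics}

A \emph{rise} of $\sigma$ on a path is a step from a location without $\sigma$ to a location with~$\sigma$.

\begin{definition}[semantics]\label{def:semantics}
Fix a valuation $v$.
A temporal-level formula is evaluated at a triple $(\Pi,x,s)$, where $\Pi$ assigns paths to the variables in scope, $x$ is an instant and $s$ is a state.
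\begin{itemize}
\item $\sigma_\pi$ holds if $\sigma$ labels the location of $\Pi(\pi)$ at~$x$.
\item $\COUNT(\sigma_\pi)$ is the number of rises of $\sigma$ on $\Pi(\pi)$ up to~$x$. $\LAST(\sigma_\pi)$ is the time elapsed since the latest of them, or since date $0$ if there is none.
\item $Q\pi_1,\dots,\pi_n.\ \varphi_1\Until_{\bowtie b}\varphi_2$ holds if the following is true for some ($Q=\exists$) or every ($Q=\forall$) extension $\Pi'$ of $\Pi$ that assigns paths from $(s,x)$ to $\pi_1,\dots,\pi_n$. There is an instant $y\ge x$ with $\tau(y)-\tau(x)\bowtie b(v)$ such that $\varphi_2$ holds at $(\Pi',y,s_y)$, and $\varphi_1$ holds at $(\Pi',z,s_z)$ whenever $x\le z\prec y$.
\end{itemize}
Here $s_z$ is the state of $\Pi'(\pi_n)$ at~$z$.
The relation $z\prec y$ means that $\tau(z)<\tau(y)$ or that some path of $\Pi'$ has a step in $(z,y]$.
At the top level, a temporal-level formula is evaluated with no paths, at the instant $(0,0)$, in location $\ell_0$ with all clocks zero.
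Boolean connectives and comparisons have their usual meaning, and $\PE p$ ranges over~$\Dom$.
\end{definition}

\begin{remark}
The order of the steps is the total preorder that~\cite{WA24} attaches to a path assignment.
Since $\Q$ is dense and has no endpoints, every extension of that preorder to new paths is realized by some choice of ranks.
The formal clauses of~\cite{WA24} admit slightly different readings of $\prec$, of rises, and of the origin of $\LAST$ under nesting.
The choice does not matter here.
Our upper bounds only use that these notions are definable without measuring distances, and our lower bounds do not use them.
\end{remark}

\subsection{Signs}

An \emph{instance} is a pair $(\A,\psi)$.
We regard each temporal operator of $\psi$ as carrying its own copy of the guards and invariants of~$\A$, which constrains the paths that it quantifies.

\begin{definition}[signs]
A \emph{timing bound} is an occurrence of a term $b$ on the right of a comparison ${\bowtie}\,b$ in a subscript, in a $\LAST$ predicate, or in one of the copies of~$\A$.
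An equality counts as two comparisons, $\le$ and $\ge$.
The \emph{sign} of the occurrence is computed as follows.
\begin{enumerate}
\item Start with $+$ for $<$ and $\le$, and with $-$ for $>$ and $\ge$.
\item Flip the sign once for each enclosing negation.
\item Flip it once more if the occurrence is in the copy of $\A$ carried by a universal operator.
\end{enumerate}
In a top-level constraint $b'\bowtie b$, the term $b$ receives its sign by the first two rules, and $b'$ receives the opposite sign.
\end{definition}

\begin{definition}[signatures and polarized instances]
The \emph{symbols} are the parameters and, over dense time only, the unit.
A \emph{signature} is a pair $(U,D)$ of finite sets of terms.
It is \emph{polarized} if no symbol is contained both in a term of $U$ and in a term of~$D$.
An instance \emph{respects} $(U,D)$ if every non-zero term that occurs with sign $+$ is in $U$, and every non-zero term that occurs with sign $-$ is in~$D$.
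An instance is \emph{polarized} if it respects a polarized signature.
\end{definition}

The bound $0$ and the counting predicates are never restricted.
In a polarized instance each parameter is either \emph{positive} or \emph{negative}; we count an unused parameter as positive.

\begin{example}[opacity with bounded lag]\label{ex:opacity}
Let $\Delta$ stand for $\COUNT(\sigma_{\pi_1})-\COUNT(\sigma_{\pi_2})$.
Following the examples of~\cite{WA24}, let $\mathrm{Close}(\sigma,b)$ be
\[
(\Delta\bmod 4\neq2)\ \land\ \bigl(\Delta\bmod4=0\implies|\LAST(\sigma_{\pi_1})-\LAST(\sigma_{\pi_2})|\le b\bigr).
\]
As long as it holds, corresponding rises of $\sigma$ on the two paths are at most $b$ apart.
The nested formula
\[
\PE p\ \ \forall\pi_1.\ \bot\Until\Bigl(\exists\pi_2.\ \square\bigl(\neg\mathrm{Private}_{\pi_2}\land\mathrm{Close}(\mathrm{Out},p)\bigr)\Bigr)
\]
says that every execution is imitated, with a uniformly bounded lag, by an execution that avoids the private locations.
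The parameter $p$ is positive.
Over discrete time the instance is polarized for every TA.
Over dense time it is not polarized as soon as the TA has a non-zero constant.
\end{example}

\begin{example}[bounded deviation]\label{ex:deviation}
The formula
\[
\PA q\,\PE p\ \neg\exists\pi_1,\pi_2.\ \mathrm{Close}(\mathrm{In},q)\Until\neg\mathrm{Close}(\mathrm{Out},p)
\]
says that a bounded deviation of the inputs causes a bounded deviation of the outputs.
Here $q$ is negative and $p$ is positive.
\end{example}

\subsection{Problems}

\begin{definition}[tolerance]
For $\lambda>0$, let $\Sat_\lambda(\A,\psi)$ be the set of valuations under which $\psi$ holds after every positive timing bound is multiplied by $\lambda$ and every negative timing bound is divided by~$\lambda$.
Counting predicates and top-level constraints are left unchanged.
\end{definition}

Thus $\Sat_1$ is the exact solution set.
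A tolerance $\lambda>1$ relaxes the instance and a tolerance $\lambda<1$ tightens it.
For example, tightening a universal safety property enlarges the guards of the model.

\problem{Model checking}{an instance $(\A,\psi)$}{decide whether $\Sat_1(\A,\psi)\neq\emptyset$}
\problem{Synthesis up to a tolerance}{an instance $(\A,\psi)$ and rationals $0<\lambda<\mu$}{return a linear set $S$ with $\Sat_\lambda(\A,\psi)\subseteq S\subseteq\Sat_\mu(\A,\psi)$}

Taking $\mu=1$ asks for an under-approximation of the exact solution set, and taking $\lambda=1$ asks for an over-approximation.

\section{Reduction of Ext-HyperPTCTL synthesis to linear arithmetic}\label{sec:reduction}

\subsection{From paths to monadic logic}

We use monadic second-order logic over instants, in which set variables range over locally finite sets.
Its atoms are $x<y$, $x\in X$, $x\approx y$ (equal dates), and the \emph{distance atoms} $\delta(x,y)\bowtie\beta$, where $\delta(x,y)=|\tau(x)-\tau(y)|$ and $\beta\in\R_{\ge0}$.
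A formula without distance atoms is \emph{distance-free}.

We keep sentences in a normal form in which no distance atom is an equality or lies under a negation.
A distance atom is then \emph{upper} ($<$, $\le$) or \emph{lower} ($>$, $\ge$).
If a sentence $\Phi$ has $k$ occurrences of distance atoms and $\beta\in\R_{\ge0}^k$, we write $\Phi(\beta)$ for the sentence whose $j$th distance atom has bound~$\beta_j$.
The vector $\beta[\lambda]$ is obtained from $\beta$ by multiplying the upper bounds by $\lambda$ and dividing the lower bounds by~$\lambda$.
We will use two immediate facts.
\begin{description}
\item[Monotonicity.] Raising upper bounds and decreasing lower bounds preserves truth.
\item[Dilation.] Over dense time, $\Phi(\beta)$ and $\Phi(c\beta)$ are equivalent for all $c>0$, by the map $(t,r)\mapsto(ct,r)$.
\end{description}

\begin{proposition}[translation]\label{prop:translation}
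Given a PTA $\A$ and a temporal-level formula $\varphi$ without free path variables, one can compute a sentence $\Phi$ and terms $\mathbf b=(b_1,\dots,b_k)$ such that, for all $v$ and $\lambda$,
\[
v\in\Sat_\lambda(\A,\varphi)\iff\Phi\bigl(\mathbf b(v)[\lambda]\bigr).
\]
Each $b_j$ is a timing bound of $(\A,\varphi)$. It is positive if the $j$th atom is upper, and negative if that atom is lower.
\end{proposition}
\begin{proof}
We transcribe Definition~\ref{def:semantics}.
A path variable $\pi$ is represented by its starting instant $x_\pi$ and by one set $X_{\pi,e}$ for each edge $e$, holding the steps that take~$e$.
The \emph{parent} of $\pi$ is the last variable of the nearest temporal operator that encloses the operator quantifying $\pi$, if there is one.
Let $o$ be an instant of minimal date.
All such instants are alike up to a shift of ranks.

The following notions have distance-free definitions, by induction on the nesting depth of~$\pi$.
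\begin{itemize}
\item The location of $\pi$ at $x$ is the target of its last step up to~$x$. If there is no such step, it is the location of the parent at $x_\pi$, or $\ell_0$ if there is no parent.
\item The \emph{reset instant} of a clock $c$ on $\pi$ at $x$ is the last step up to $x$ that resets~$c$. If there is none, it is the reset instant of $c$ on the parent at $x_\pi$, or $o$ if there is no parent. For the guard of a step $x$, we use the variant that only considers steps strictly before~$x$.
\item The \emph{reference instant} of $\sigma_\pi$ at $x$ is the last rise of $\sigma$ on $\pi$ up to $x$, or $o$ if there is none.
\item The relation $\prec$ is first-order definable. A counting predicate depends only on the cardinalities of finitely many finite sets, up to a fixed threshold or modulo a fixed number, so it is monadically definable.
\end{itemize}

A clock comparison $c\bowtie b$ at $x$ becomes ``there is $z$, the reset instant of $c$, with $\delta(z,x)\bowtie b$''.
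Let $\mathrm{Path}_\pi$ state the following.
The sets $X_{\pi,e}$ are disjoint, their union is infinite and lies after $x_\pi$, and each edge leaves the current location.
The guard holds at every step, and the invariant holds at every instant $x\ge x_\pi$.
No distance atom of $\mathrm{Path}_\pi$ is negated.

We now define a formula $\widehat\varphi(x)$ by induction.
Propositions, counting predicates and Boolean connectives are translated directly.
The value of $\LAST(\sigma_\pi)-\LAST(\sigma'_{\pi'})$ is $\tau(z')-\tau(z)$, where $z,z'$ are the two reference instants.
Since $b\ge0$, its comparison with $b$ is expressed by
\[
\tau(z')<\tau(z)\lor\delta(z,z')\bowtie b\quad\text{for } <,\le,
\qquad
\tau(z')\ge\tau(z)\land\delta(z,z')\bowtie b\quad\text{for } >,\ge.
\]
Dates are compared using $<$ and~$\approx$.
For a temporal operator, set $x_{\pi_i}=x$ for all $i$ and let
\[
B\ =\ \exists y\ge x\ \Bigl(\delta(x,y)\bowtie b\ \land\ \widehat{\varphi_2}(y)\ \land\ \forall z\,\bigl(x\le z\prec y\to\widehat{\varphi_1}(z)\bigr)\Bigr).
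\]
The operator becomes $\exists\bar X\,(\bigwedge_i\mathrm{Path}_{\pi_i}\land B)$ if it is existential, and $\forall\bar X\,(\bigwedge_i\mathrm{Path}_{\pi_i}\to B)$ if it is universal.

Finally, $\Phi$ is the normal form of ``there is an instant $o$ of minimal date with $\widehat\varphi(o)$''.
Passing to the normal form reverses a distance atom once for each enclosing negation of $\varphi$, and once more if the atom is in the premise $\mathrm{Path}_{\pi_i}$ of a universal operator.
These are the rules that define signs.
\end{proof}

In particular, $\Sat_\lambda$ grows with~$\lambda$.

\subsection{Distance-free formulas are regular}

In this subsection time is dense.
Let $\bar Z=(Z_0,\dots,Z_h)$ be locally finite sets of instants, with $Z_0$ infinite.
Their union is a sequence $z_1<z_2<\cdots$.
The \emph{word} of $\bar Z$ is the infinite word whose $i$th letter consists of the non-empty set $\{j\mid z_i\in Z_j\}$ and of one bit.
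The bit is $1$ if $\tau(z_i)>\tau(z_{i-1})$, where $\tau(z_0)$ is read as~$0$.
The next lemma adapts to instants a classical argument for finitely variable signals~\cite{Rab02}.

\begin{lemma}[regularity]\label{lem:regular}
For a distance-free formula $\Psi(\bar Z)$, one can compute a B\"uchi automaton that accepts the word of $\bar Z$ exactly when $\Psi(\bar Z)$ holds, for all $\bar Z$ as above.
\end{lemma}
\begin{proof}
Represent instants by singletons, and argue by induction on~$\Psi$.
The atoms are regular conditions.
In particular, $z_i\approx z_j$ for $i<j$ means that the bits of the letters $i+1,\dots,j$ are all~$0$.
B\"uchi automata are effectively closed under Boolean operations~\cite{Buc62}.

Consider $\exists Y\,\Psi(\bar Z,Y)$.
The \emph{erasure} of a word removes $Y$ from every letter and drops the letters that become empty.
Each remaining letter receives the disjunction of its own bit and of the bits of the letters dropped immediately before it.
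Erasure is computed by a finite transducer, and it maps the word of $(\bar Z,Y)$ to the word of~$\bar Z$.
We take an automaton for the infinite erasures of the words accepted by the automaton of~$\Psi$.

It remains to check that every word $u$ whose erasure is the word of $\bar Z$ is the word of $(\bar Z,Y)$ for some~$Y$.
Immediately before the letter of $z_i$, the word $u$ has finitely many dropped letters, with bits $f_1,\dots,f_n$.
Let $f_{n+1}$ be the bit of the letter of $z_i$ in~$u$.
Some $f_j$ is $1$ exactly when $\tau(z_{i-1})<\tau(z_i)$.
By density of $\R$, there are dates $\tau(z_{i-1})\le t_1\le\dots\le t_n\le\tau(z_i)$ in which the $j$th inequality is strict exactly when $f_j=1$.
Since $\Q$ is dense and has no endpoints, we can give these dates ranks that place them in increasing order before $z_i$ and, if $i>1$, after $z_{i-1}$.
Let $Y$ consist of these new instants and of the $z_i$ whose letter in $u$ contains~$Y$.
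This set is locally finite because $\tau(z_i)\to\infty$.
\end{proof}

We also recall a standard fact~\cite{Buc62}.
Given finitely many B\"uchi automata over one alphabet, one can compute a morphism into a finite monoid such that, for each automaton, acceptance of $uw^\omega$ depends only on the images of $u$ and of the non-empty word~$w$.

\subsection{Rulers for distance atoms}

\begin{theorem}[polyhedral interpolation]\label{thm:mso}
Given a sentence $\Phi$ with $k$ distance atoms and a rational $\kappa>1$, one can compute a finite union $S$ of rational polyhedra such that, for all $\beta\in\R_{\ge0}^k$,
\[
\Phi(\beta)\ \implies\ \beta\in S\ \implies\ \Phi(\beta[\kappa]).
\]
\end{theorem}
\begin{proof}
Choose an integer $M\ge3$ such that $\theta=(1+1/M)^k$ satisfies
\begin{equation}\label{eq:M}
\theta+2/M<\kappa\qquad\text{and}\qquad(1-2/M)/\theta>1/\kappa .
\end{equation}

\emph{Step 1: small bounds.}
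We split $\R_{\ge0}^k$ into finitely many polyhedra and treat each one separately.
Call $\beta_j$ \emph{small} if $\beta_j=0$ over dense time, and if $\beta_j<M$ over discrete time.
Fix which bounds are small, and fix the floor and the ceiling of each small bound.
An atom with a small bound is then equivalent to a distance-free formula.
Over dense time this uses~$\approx$, and over discrete time it uses that consecutive dates are definable.
We replace these atoms by their exact equivalents, each of which implies the relaxed atom.

Next, fix the order of the remaining bounds, and renumber them as $\beta_1\le\dots\le\beta_h$, where $h\le k$.
Over discrete time, put $\beta_0=M$.
Over dense time, put $\beta_0=\beta_1$, or $\beta_0=1$ if $h=0$.
In all cases $0<\beta_0\le\beta_1\le\dots\le\beta_h$.

\emph{Step 2: rulers.}
Let $\mathbf n=(n_1,\dots,n_h)$ be positive integers.
Put $g_0=\beta_0/M$ and $g_j=n_jg_{j-1}$.
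The $j$th \emph{ruler} is the set of marks $G_j=\{(ig_j,0)\mid i\in\N\}$, so that $G_0\supseteq G_1\supseteq\dots\supseteq G_h$.
Let $\#_j(x,y)$ be the number of marks $z\in G_j$ with $\min(x,y)<z\le\max(x,y)$.
Consecutive marks are $g_j$ apart, so
\begin{equation}\label{eq:count}
\bigl(\#_j(x,y)-1\bigr)g_j\ \le\ \delta(x,y)\ \le\ \bigl(\#_j(x,y)+1\bigr)g_j .
\end{equation}

For $\mathbf m\in\{M,\dots,2M-1\}^h$, define a distance-free formula $\Phi_{\mathbf m}(G_0,\dots,G_h)$ from $\Phi$ as follows.
Replace the $j$th atom by $\#_j(x,y)\le\theta m_j+1$ if it is upper, and by $\#_j(x,y)\ge m_j-1$ if it is lower.
Over discrete time we have $g_0=1$, and we also restrict all quantifiers to instants whose date is that of a mark of~$G_0$.
In both cases, $\Phi_{\mathbf m}$ can then be evaluated over dense time.

Suppose that
\begin{equation}\label{eq:fit}
m_jg_j\ \le\ \beta_j\ \le\ \theta\,m_jg_j\qquad(1\le j\le h).
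\end{equation}
By \eqref{eq:M}, \eqref{eq:count} and \eqref{eq:fit},
\begin{align*}
\delta\le\beta_j&\implies\#_j\le\theta m_j+1\implies\delta\le(\theta m_j+2)g_j\le(\theta+2/M)\beta_j<\kappa\beta_j,\\
\delta\ge\beta_j&\implies\#_j\ge m_j-1\implies\delta\ge(m_j-2)g_j\ge(1-2/M)\beta_j/\theta>\beta_j/\kappa .
\end{align*}
This covers strict and non-strict atoms alike.
As no distance atom is negated, we obtain
\begin{equation}\label{eq:sandwich}
\Phi(\beta)\ \implies\ \Phi_{\mathbf m}(G_0,\dots,G_h)\ \implies\ \Phi(\beta[\kappa]).
\end{equation}

\emph{Step 3: the word of the rulers.}
Apply Lemma~\ref{lem:regular} to the finitely many formulas $\Phi_{\mathbf m}$, and take one finite monoid for all the resulting automata.
Let $N$ be its size and let $W=2\cdot N!$.
Every element $s$ of the monoid satisfies $s^i=s^{i+N!}$ for $i\ge N$.
Hence
\begin{equation}\label{eq:power}
s^{n-1}=s^{W-1}\quad\text{for every positive multiple $n$ of $W$.}
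\end{equation}
Note that $W$ depends neither on $\beta$ within the current polyhedron nor on~$\mathbf n$.

Let $a$ be the letter of the mark at date~$0$.
Let $a_j$ be the letter of a later mark that belongs to $G_0,\dots,G_j$ and to no other ruler.
The word strictly between two consecutive marks of $G_j$ is $w_j$, where $w_0$ is empty and
\[
w_j=(w_{j-1}a_{j-1})^{n_j-1}\,w_{j-1}.
\]
The word of the rulers is $a(w_ha_h)^\omega$.
So the truth of $\Phi_{\mathbf m}(G_0,\dots,G_h)$ is a computable function of $(\mathbf m,\mathbf n)$.
By \eqref{eq:power} and induction on $j$, it does not change when entries of $\mathbf n$ that are multiples of $W$ are replaced by~$W$.

\emph{Step 4: choosing the rulers.}
Given $\beta$, put $m_0=M$.
For $j=1,\dots,h$, let $r_j=m_{j-1}\beta_j/\beta_{j-1}$, which is at least $M$, and define
\[
(n_j,m_j)=
\begin{cases}
\bigl(\lfloor r_j/M\rfloor,\ \lfloor r_j/n_j\rfloor\bigr)&\text{if }r_j<M^2W,\\[2pt]
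\bigl(W\lfloor r_j/(MW)\rfloor,\ M\bigr)&\text{if }r_j\ge M^2W.
\end{cases}
\]
In the first case $M\le r_j/n_j<2M$, so $M\le m_j<2M$.
In the second case $\lfloor r_j/(MW)\rfloor\ge M$.
In both cases, therefore,
\[
m_jn_j\ \le\ r_j\ \le\ (1+1/M)\,m_jn_j .
\]
Now $\beta_0=m_0g_0$ and
\[
\frac{\beta_j}{m_jg_j}=\frac{\beta_{j-1}}{m_{j-1}g_{j-1}}\cdot\frac{r_j}{m_jn_j},
\]
so \eqref{eq:fit} follows by induction.

\emph{Step 5: finitely many types.}
The \emph{type} of $\beta$ is the vector with entries $t_j=\min(\lfloor r_j\rfloor,M^2W)$.
There are finitely many types.
The type determines $\mathbf m$, and it determines $n_j$ whenever $t_j<M^2W$.
The other $n_j$ are positive multiples of~$W$.
By Step~3, the middle statement of \eqref{eq:sandwich} depends only on the type of $\beta$, and can be computed from it.

The vectors of a given type form a rational polyhedron.
Indeed, the $m_j$ are then constants, and the conditions are
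\[
t_j\beta_{j-1}\le m_{j-1}\beta_j\ \text{ for all }j,
\qquad
m_{j-1}\beta_j<(t_j+1)\beta_{j-1}\ \text{ whenever }t_j<M^2W .
\]
Let $S$ be the union of the types for which the middle statement of \eqref{eq:sandwich} is true.
\end{proof}

\subsection{Synthesis for the full logic}

Pushing top-level negations inward changes no sign.
We may thus assume that $\psi$ is built with $\land$, $\lor$, $\PE$ and $\PA$ from inequalities between terms and from temporal-level formulas.
We call the latter its \emph{leaves}.

\begin{theorem}[synthesis up to a tolerance]\label{thm:synthesis}
Given a PTA $\A$, an Ext-HyperPTCTL formula $\psi$ and rationals $0<\lambda<\mu$, one can compute a linear set $S$ with
\[
\Sat_\lambda(\A,\psi)\subseteq S\subseteq\Sat_\mu(\A,\psi).
\]
\end{theorem}
\begin{proof}
For each leaf $\varphi$, take $\Phi$ and $\mathbf b$ from Proposition~\ref{prop:translation}, and take $S_\varphi$ from Theorem~\ref{thm:mso} with $\kappa=\mu/\lambda$.
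Since $\beta[\lambda][\kappa]=\beta[\mu]$, we have
\[
v\in\Sat_\lambda(\A,\varphi)\ \implies\ \mathbf b(v)[\lambda]\in S_\varphi\ \implies\ v\in\Sat_\mu(\A,\varphi).
\]
The middle condition is linear in~$v$.
Substitute it for $\varphi$ in~$\psi$.
The operations $\land$, $\lor$, $\PE$ and $\PA$ preserve inclusions, so the resulting formula defines a suitable set~$S$.
\end{proof}

Call an instance \emph{stable} if $\Sat_\lambda\neq\emptyset$ for some $\lambda<1$, or if $\Sat_\mu=\emptyset$ for some $\mu>1$.

\begin{corollary}[a semi-algorithm for the full logic]\label{cor:semi}
There is a procedure for exact Ext-HyperPTCTL model checking that is correct whenever it terminates, and that terminates on every stable instance.
\end{corollary}
\begin{proof}
For $n=2,3,\dots$, apply Theorem~\ref{thm:synthesis} to $(1-1/n,1)$ and answer yes if the result is non-empty.
Also apply it to $(1,1+1/n)$ and answer no if the result is empty.
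Both answers are correct.
Since $\Sat_\lambda$ grows with $\lambda$, one of them is eventually given on a stable instance.
\end{proof}

Stability is a real assumption.
For example, a yes-instance that needs an existentially quantified path to pass a guard $c=1$ is not stable, because tightening makes that guard unsatisfiable.

\subsection{Worked example}

Consider a dense-time sentence with two bounds, $\beta_1=1$ and $\beta_2=p\ge1$.
For $\kappa=2$ we can take $M=10$.
Then $\beta_0=1$, $n_1=1$, $m_1=10$, $g_1=0.1$ and $r_2=10p$.

For $p=2.57$ we get $n_2=2$ and $m_2=12$.
The second ruler has step $0.2$, and $p$ is represented by twelve of its intervals.
All $p\in[2.5,2.6)$ have the same type, so they are settled by one membership test in a B\"uchi automaton.

For $p\ge10W$ we get $m_2=10$, and $n_2$ is a multiple of~$W$.
The automaton cannot distinguish these multiples.
A single test therefore settles the whole half-line $[10W,\infty)$.

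\section{Decidable subclasses of the full logic}\label{sec:decidability}

We now return to exact model checking.
We first show how hard the general problem is.
We then decide the polarized instances, and prove that no other signature is decidable.

\subsection{The unrestricted problem}

All our lower bounds use one TA $\Gen$, with one clock $c$ and two locations.
The initial location $\mathit{off}$ has no label and no invariant.
The location $\mathit{on}$ has label $\sigma$ and invariant $c\le0$.
There is an edge from $\mathit{off}$ to $\mathit{on}$, with guard $c>0$, that resets~$c$.
There are also edges from $\mathit{on}$ to $\mathit{off}$ and from $\mathit{off}$ to itself, without guard or reset.

A \emph{date sentence} is a monadic second-order sentence over the positive dates.
Its atoms are $x<y$, $x\in X$ and $|x-y|\bowtie b$, where $b$ is a term and $\bowtie$ is not equality.
Its set variables range over locally finite sets.
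Signs are defined by the direction of the comparison and the enclosing negations, as before.

\begin{lemma}[encoding]\label{lem:encoding}
A date sentence can be translated in polynomial time into a temporal-level formula that holds on $\Gen$ for the same valuations.
The formula has the same non-zero bounds, with the same signs.
It uses no equality, no $\LAST$, no $\COUNT$, and no temporal operator other than $\exists\pi.\,\Diamond$.
\end{lemma}
\begin{proof}
For a path $\pi$ from the initial state, let $X_\pi$ be the set of dates at which it visits $\mathit{on}$.
The sets $X_\pi$ are exactly the locally finite sets of positive dates.
At every instant of date $0$, every path is still in the initial state.
Hence $\exists\pi.\,\Diamond_{\le0}$, evaluated at date $0$, acts as an existential set quantifier and leaves us at date~$0$.

Every state reached in $\Gen$ has a path.
We can therefore move forward in time by quantifying over fresh variables $\xi,\xi'$ that are not otherwise used.
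Let
\[
\mathrm{Gap}_{\bowtie b}(\pi,\pi')\ =\ \exists\xi.\,\Diamond\bigl(\sigma_\pi\land\exists\xi'.\,\Diamond_{\bowtie b}\,\sigma_{\pi'}\bigr).
\]
At date $0$, the formula $\mathrm{Gap}_{>0}(\pi,\pi')$ says that some element of $X_\pi$ is smaller than some element of $X_{\pi'}$.
The formula $\mathrm{Gap}_{\bowtie b}(\pi,\pi')\lor\mathrm{Gap}_{\bowtie b}(\pi',\pi)$ says that $|t-t'|\bowtie b$ for some $t\in X_\pi$ and $t'\in X_{\pi'}$.
This includes the case $t=t'$, since any two instants are comparable.
With the subscript ${\le}\,0$, it says that the two sets intersect.
Finally, $X_\pi$ is a singleton exactly when $(\exists\xi.\,\Diamond\sigma_\pi)\land\neg\mathrm{Gap}_{>0}(\pi,\pi)$ holds.

Representing dates by singletons, we can thus translate all atoms and quantifiers.
All the bounds that we add, including those of $\Gen$, are zero.
\end{proof}

\begin{theorem}[hardness over dense time]\label{thm:arith}
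Truth in second-order arithmetic reduces to dense-time model checking of $\Gen$ against HyperPTCTL formulas without parameters and without equality.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:encoding}, it suffices to reduce to date sentences whose only bound is~$1$.
The relation $y=x+1$ is definable.
So is the relation $y\in x+\N$: it says that every set that contains $x$ and is closed under $+1$ contains~$y$.

Call a set $C=\{c_0<c_1<\cdots\}$ \emph{good} if it is infinite and the distance between any two of its elements is at least $1$ and is not an integer.
Goodness is definable, and $c_i=2i+1/(i+2)$ gives a good set.
For a good $C$ and $i\le j$, let $\langle i,j\rangle$ be the unique point of $c_i+\N$ in $[c_j,c_j+1)$.
This point is definable from $c_i$ and~$c_j$.
It determines $j$, because the intervals $[c_j,c_j+1)$ are disjoint.
It determines $i$, because the sets $c_i+\N$ are disjoint.
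The set of all these points is locally finite.

Consequently, pairs of locally finite sets represent exactly the binary relations on $C$, with one set for the pairs $i\le j$ and one for the pairs $i>j$.
After quantifying existentially over a good set, we can thus express any sentence about $(\N,<)$ that quantifies over sets and binary relations.
In this logic, $i+j=l$ means that $i\le l$ and that some bijection maps $[0,j)$ onto $[i,l)$.
Divisibility is monadically definable from addition, and multiplication is first-order definable from successor and divisibility~\cite{Rob49}.
\end{proof}

\subsection{Polarized instances}

\begin{theorem}[decidability for polarized instances]\label{thm:polarized}
Exact model checking of polarized instances is decidable, and it is \Tower-complete.
\end{theorem}
\begin{proof}
We reduce to linear arithmetic, by showing that a change of valuation absorbs the error of Theorem~\ref{thm:mso}.

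Translate each leaf of $\psi$ by Proposition~\ref{prop:translation}.
Over discrete time, we then remove the constants from the bounds.
Consider an atom $\delta(x,y)\bowtie b+a$, where $a\in\N$ and $b$ does not contain the unit.
If $\delta(x,y)<a$, the atom is true if it is upper and false if it is lower.
Otherwise it is equivalent to $\delta(x,z)\bowtie b$, where the date of $z$ lies between those of $x$ and $y$ and $\delta(z,y)=a$.
Comparisons with $a$ have distance-free definitions over discrete time.
So this rewriting leaves a single distance atom, with bound $b$ and the same direction.

For each leaf, with sentence $\Phi$ and terms $\mathbf b$, take $S$ from Theorem~\ref{thm:mso} with $\kappa=2$, and replace the leaf by the condition $\mathbf b(v)\in S$.
Let $\psi^*$ be the resulting formula of linear arithmetic.
Write $\psi(v)$ for $v\in\Sat_1(\A,\psi)$.
Clearly $\psi(v)$ implies $\psi^*(v)$.

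Write $v\sqsubseteq v'$ if $v'(p)\ge4v(p)$ for every positive parameter $p$, and $v'(q)\le v(q)/4$ for every negative parameter~$q$.
We claim that
\begin{equation}\label{eq:absorb}
\psi^*(v)\ \text{ and }\ v\sqsubseteq v'\quad\text{imply}\quad\psi(v').
\end{equation}
The proof is by induction on~$\psi$.

For a leaf, $\psi^*(v)$ implies that $\Phi$ holds with upper bounds $2b_j(v)$ and lower bounds $b_j(v)/2$.
Upper bounds contain only positive parameters, and lower bounds contain only negative ones.
There are three cases.
\begin{itemize}
\item Time is discrete. No bound contains the unit. So $b_j(v')\ge2b_j(v)$ for upper bounds, and $b_j(v')\le b_j(v)/2$ for lower bounds.
\item Time is dense and no upper bound contains the unit. After dilation by $2$, the sentence holds with upper bounds $4b_j(v)\le b_j(v')$ and lower bounds $b_j(v)\ge b_j(v')$.
\item Time is dense and no lower bound contains the unit. After dilation by $1/2$, the sentence holds with upper bounds $b_j(v)\le b_j(v')$ and lower bounds $b_j(v)/4\ge b_j(v')$.
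\end{itemize}
These cases are exhaustive because the instance is polarized.
In each of them, monotonicity gives $\Phi(\mathbf b(v'))$.

In a constraint $b\le b'$ or $b<b'$, the parameters of $b$ are negative and those of $b'$ are positive.
So the constraint is preserved from $v$ to~$v'$.
Conjunction and disjunction are immediate.
For the quantifiers, observe that on each coordinate every value in $\Dom$ has both a $\sqsubseteq$-successor and a $\sqsubseteq$-predecessor: take $0$ or four times the value, as appropriate.
For $\PE$, we pass from a witness for $\psi^*$ to a successor.
For $\PA$, we pass from the given value to a predecessor.
This proves~\eqref{eq:absorb}.

Every valuation has a $\sqsubseteq$-successor.
Hence $\Sat_1(\A,\psi)\neq\emptyset$ if and only if $\psi^*$ is satisfiable, which is decidable.

For the complexity, the formulas $\Phi_{\mathbf m}$ have elementary size.
Lemma~\ref{lem:regular} costs a bounded number of exponentials per connective, and all later steps are elementary in the size of the automata.
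The running time is thus a tower of exponentials of elementary height, so the problem is in \Tower~\cite{Sch16}.
Conversely, the monadic theory of $(\N,<)$ is \Tower-hard~\cite{Mey75,Sch16}.
It reduces to date sentences without bounds, by restricting all quantifiers to an infinite locally finite set.
Lemma~\ref{lem:encoding} turns these into instances that respect every signature.
\end{proof}

The proof also bounds the size of witnesses.
For a polarized instance of Example~\ref{ex:deviation}, it shows that the output deviation grows at most linearly with the input deviation, as soon as it is always bounded.

\begin{corollary}[linear witnesses]
Let $(\A,\psi)$ be polarized, with exactly two free parameters, $q$ negative and $p$ positive.
If $\PA q\,\PE p\,\psi$ holds, then one can compute $K\in\N$ such that $\psi$ holds whenever $p\ge K(q+1)$.
\end{corollary}
\begin{proof}
The sentence $\forall q\,\exists p\,\psi^*$ is true.
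In both theories of linear arithmetic, witnesses can be chosen piecewise affine.
So there is $K_0$ such that every $q$ has a witness $p\le K_0(q+1)$, and we find $K_0$ by testing $1,2,\dots$ in turn.
Given $q$, take such a witness $p_0$ for~$4q$.
By \eqref{eq:absorb}, $\psi$ holds at $(q,p)$ for all $p\ge4p_0$.
Thus $K=16K_0$ works.
\end{proof}

\begin{corollary}[exact synthesis]\label{cor:exact}
Let time be discrete and let parameters be integers.
If $(\A,\psi)$ is polarized and all its free parameters have the same sign, then $\Sat_1(\A,\psi)$ is a computable linear set.
\end{corollary}
\begin{proof}
Suppose that the $n$ free parameters are positive.
By monotonicity, the solution set is an upward closed subset of~$\N^n$.
By a theorem of Valk and Jantzen~\cite{VJ85}, its finitely many minimal elements are computable provided that one can decide, for each $z\in(\N\cup\{\omega\})^n$, whether there is a solution below~$z$.
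To decide this, substitute the finite entries of $z$ for their parameters and leave the other parameters free.
Over discrete time the instance remains polarized, so Theorem~\ref{thm:polarized} applies.
If the free parameters are negative, apply this argument to $\neg\psi$ and take the complement.
\end{proof}

\subsection{Signatures that are not polarized}

We use the following \emph{rectangle tiling} problem, which is undecidable by the standard encoding of halting computations~\cite{vEB97}.
The input is a finite set of tiles, a horizontal and a vertical compatibility relation, and two distinguished tiles.
The question is whether some finite rectangle has a compatible tiling with the first distinguished tile in its top left corner and the second in its bottom right corner.

\begin{lemma}[tilings with slack]\label{lem:tiling}
From a rectangle tiling problem one can compute a date sentence $\Theta[u,d]$, whose distance atoms are unnegated and have the form $|x-y|<u$ or $|x-y|>d$, with the following properties.
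\begin{enumerate}
\item If $u\le d$ and $\Theta[u,d]$ holds, then a tiling exists.
\item If a tiling of width $w$ exists, and some $\eta\in\T$ satisfies $\frac{d}{2w+1}<\eta<\frac{u}{2w}$, then $\Theta[u,d]$ holds. Moreover, it has a witness in which all the compared dates are multiples of~$\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sentence asserts the existence of finitely many \emph{cells} $[x_i,x_i']$, with $x_1<x_1'<x_2<\dots<x_n<x_n'$ and $n\ge1$.
Each cell carries a tile.
Some cells, including the last, are marked, and the marked cells end the \emph{rows}.
The first and last cells carry the two distinguished tiles, and consecutive cells of a row are horizontally compatible.
All this is expressed without distances.

A pair $(i,j)$ with $i<j$ is a \emph{link} if the following conditions hold.
Cell $i$ is outside the last row and cell $j$ is outside the first row.
Their tiles are vertically compatible, and either both cells are marked or neither is.
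Finally,
\[
x_j-x_i<u,\qquad x_j'-x_i'<u,\qquad x_j'-x_i>d .
\]
The sentence requires that every cell outside the last row be the source of a link, and that every cell outside the first row be the target of a link.

Suppose that $u\le d$, and let $(i,j)$ and $(k,l)$ be links.
If $j<l$, then $x_i+d<x_j'<x_l<x_k+u$, so $i<k$.
If $i<k$, then $x_j'<x_i'+u<x_k+d<x_l'$, so $j<l$.
The links therefore form an order isomorphism from the cells outside the last row to the cells outside the first row.
If the first row has $w$ cells, this isomorphism is $i\mapsto i+w$.
Since links preserve marks, the marked cells are the multiples of~$w$.
The cells thus form a tiling of width $w$, which proves the first property.

For the second property, list the tiling row by row and put $x_i=2i\eta$ and $x_i'=(2i+1)\eta$.
For the pair $(i,i+w)$, the three distances above are $2w\eta$, $2w\eta$ and $(2w+1)\eta$.
So each such pair is a link.
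\end{proof}

\begin{theorem}[dichotomy]\label{thm:dichotomy}
Let $(U,D)$ be a signature.
Model checking the Ext-HyperPTCTL instances that respect $(U,D)$ is decidable if and only if $(U,D)$ is polarized.
Undecidability holds already for the model $\Gen$ and for formulas without equality, $\LAST$, $\COUNT$ or top-level constraints.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{thm:polarized}.
For the other, we reduce from rectangle tiling, using Lemma~\ref{lem:encoding} to turn date sentences into formulas.

We first explain how to use a multiple $nb$ of an allowed term~$b$.
For $x<y$ and ${\bowtie}\in\{<,>\}$, replace $y-x\bowtie nb$ by the existence of a chain $x=z_0\le\dots\le z_n=y$ with $z_i-z_{i-1}\bowtie b$ for all~$i$.
The chain implies the original atom, and the converse holds when $(y-x)/n\in\T$.
So the first property of Lemma~\ref{lem:tiling} is preserved, and the second is preserved when $\eta/n\in\T$.
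Below, multiples of terms are always expanded in this way.

\emph{Case 1: some $u\in U$ and $d\in D$ contain the same parameter $p$.}
Let $\alpha$ and $\gamma$ be the coefficients of $p$ in $u$ and $d$, and put $u'=\gamma u$ and $d'=\alpha d$.
Then $u'-d'$ does not depend on~$p$.
Let $\bar q$ list the other parameters.

Suppose first that $u'\le d'$ when $\bar q=0$, and consider
\[
\PA\bar q\ \PE p\ \Theta[u',d'].
\]
This formula respects $(U,D)$.
If it holds, we take $\bar q=0$, and the first property of Lemma~\ref{lem:tiling} gives a tiling.
Conversely, let a tiling of width $w$ exist, and fix~$\bar q$.
Both $u'$ and $d'$ are $\alpha\gamma p+O(1)$, so the interval $\bigl(\frac{d'}{2w+1},\frac{u'}{2w}\bigr)$ becomes arbitrarily long as $p$ grows.
For a large integer $p$ it contains a multiple $\eta$ of $\alpha\gamma$, and the second property applies.

If instead $u'>d'$ when $\bar q=0$, consider $\neg\PA\bar q\ \PE p\ \Theta[d',u']$.
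Because of the negation, it again respects $(U,D)$.
By the same argument, it holds exactly when there is no tiling.

\emph{Case 2: no parameter is shared.}
Then time is dense, and some $u\in U$ and $d\in D$ have constant parts $a>0$ and $a'>0$.
Put $u'=a'u$ and $d'=ad$, so that both have constant part~$aa'$.
Let $\bar p$ and $\bar q$ be the parameters of $u$ and of $d$, which are disjoint, and consider
\[
\PA\bar p\ \PE\bar q\ \Theta[u',d'].
\]
If it holds, take $\bar p=0$.
Then $u'=aa'\le d'$, so a tiling exists.
Conversely, let a tiling of width $w$ exist.
For any $\bar p$, choose $\bar q=0$.
Then $0<d'\le u'$, so the interval $\bigl(\frac{d'}{2w+1},\frac{u'}{2w}\bigr)$ contains a real number $\eta$, and $\Theta[u',d']$ holds.
\end{proof}

The same sentence shows that two natural strengthenings of Theorem~\ref{thm:synthesis} fail.
The tolerance cannot be made infinitesimal, and it cannot be made absolute.

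\begin{proposition}[limits of the approximation]
\leavevmode
\begin{enumerate}
\item Over dense time, it is undecidable whether $\Sat_\lambda(\A,\psi)\neq\emptyset$ for some $\lambda<1$.
\item No algorithm separates the instances that hold after every non-zero timing bound is tightened by one time unit from those that fail after every such bound is relaxed by one time unit.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first claim, take $\Theta[1,1]$.
With tolerance $\lambda$ it becomes $\Theta[\lambda,1/\lambda]$.
By Lemma~\ref{lem:tiling}, this holds for some $\lambda<1$ exactly when a tiling exists.

For the second claim, take $\PE p\ \Theta[p,p+2]$.
If a tiling exists, then $\Theta[p-1,p+3]$ holds for large~$p$.
If none exists, then $\Theta[p+1,p+1]$ fails for every~$p$.
\end{proof}

\section{Conclusion and perspectives}

We classified the signatures of non-negative linear terms for which model checking of the full logic Ext-HyperPTCTL is decidable: they are the polarized ones.
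Forbidding equality does not restore decidability, whereas giving each symbol a single sign does, whatever the nesting.
For all other instances, synthesis remains possible up to any relative tolerance on the timing bounds, and exact model checking is possible on stable instances.

Our classification places no limit on nesting or on the number of clocks.
Combining signatures with such limits, as in the nest-free results of~\cite{WA24}, gives a finer picture that is still incomplete.
It would also be useful to know the precise complexity of polarized instances with one alternation of path quantifiers, which is what opacity needs.

We have not implemented the procedures.
They are necessarily non-elementary in general, but the constant $W$ in Theorem~\ref{thm:mso} is a crude bound, and computing the actual period of the automata may give much smaller values in practice.

\begin{thebibliography}{DZCV24}
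\small
\bibitem[AD94]{AD94} R.~Alur and D.~L.~Dill. A theory of timed automata. \emph{Theoretical Computer Science} 126(2), 1994.
\bibitem[AETP01]{AETP01} R.~Alur, K.~Etessami, S.~La~Torre, and D.~Peled. Parametric temporal logic for ``model measuring''. \emph{ACM Transactions on Computational Logic} 2(3), 2001.
\bibitem[AHV93]{AHV93} R.~Alur, T.~A.~Henzinger, and M.~Y.~Vardi. Parametric real-time reasoning. \emph{STOC}, 1993.
\bibitem[ALR18]{ALR18} \'E.~Andr\'e, D.~Lime, and M.~Ramparison. TCTL model checking lower/upper-bound parametric timed automata without invariants. \emph{FORMATS}, 2018.
\bibitem[ALR23]{ALR23} \'E.~Andr\'e, D.~Lime, and O.~H.~Roux. Dense integer-complete synthesis for bounded parametric timed automata. arXiv:2310.09109, 2023.
\bibitem[BDR08]{BDR08} V.~Bruy\`ere, E.~Dall'Olio, and J.-F.~Raskin. Durations and parametric model-checking in timed automata. \emph{ACM Transactions on Computational Logic} 9(2), 2008.
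\bibitem[BL09]{BlT09} L.~Bozzelli and S.~La~Torre. Decision problems for lower/upper bound parametric timed automata. \emph{Formal Methods in System Design} 35(2), 2009.
\bibitem[BP22]{BP22} L.~Bozzelli and A.~Peron. Parametric interval temporal logic over infinite words. arXiv:2209.10316, 2022.
\bibitem[BPS20]{BPS20} B.~Bonakdarpour, P.~Prabhakar, and C.~S\'anchez. Model checking timed hyperproperties in discrete-time systems. \emph{NFM}, 2020.
\bibitem[BR07]{BR07} V.~Bruy\`ere and J.-F.~Raskin. Real-time model-checking: parameters everywhere. \emph{Logical Methods in Computer Science} 3(1), 2007.
\bibitem[B\"uc62]{Buc62} J.~R.~B\"uchi. On a decision method in restricted second order arithmetic. \emph{Logic, Methodology and Philosophy of Science}, 1962.
\bibitem[CIM14]{CIM14} K.~Chatterjee, R.~Ibsen-Jensen, and R.~Majumdar. Edit distance for timed automata. \emph{HSCC}, 2014.
\bibitem[Col09]{Col09} T.~Colcombet. The theory of stabilisation monoids and regular cost functions. \emph{ICALP}, 2009.
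\bibitem[Col13]{Col13} T.~Colcombet. Magnitude monadic logic over words and the use of relative internal set theory. \emph{LICS}, 2013.
\bibitem[DZCV24]{DZCV24} N.~Deka, M.~Zhang, R.~Chadha, and M.~Viswanathan. Deciding branching hyperproperties for real time systems. \emph{CSF}, 2024. arXiv:2405.12104.
\bibitem[Fr\"a99]{Fra99} M.~Fr\"anzle. Analysis of hybrid systems: an ounce of realism can save an infinity of states. \emph{CSL}, 1999.
\bibitem[GAC12]{GAC12} S.~Gao, J.~Avigad, and E.~M.~Clarke. Delta-decidability over the reals. \emph{LICS}, 2012.
\bibitem[GH21]{GH21} S.~G\"oller and M.~Hilaire. Reachability in two-parametric timed automata with one parameter is EXPSPACE-complete. \emph{STACS}, 2021. arXiv:2011.07091.
\bibitem[HR00]{HR00} T.~A.~Henzinger and J.-F.~Raskin. Robust undecidability of timed and hybrid systems. \emph{HSCC}, 2000.
\bibitem[HRSV02]{HRSV02} T.~Hune, J.~Romijn, M.~Stoelinga, and F.~Vaandrager. Linear parametric model checking of timed automata. \emph{Journal of Logic and Algebraic Programming} 52--53, 2002.
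\bibitem[HZJ21]{HZJ21} H.-M.~Ho, R.~Zhou, and T.~M.~Jones. Timed hyperproperties. \emph{Information and Computation} 280, 2021.
\bibitem[KPV09]{KPV09} O.~Kupferman, N.~Piterman, and M.~Y.~Vardi. From liveness to promptness. \emph{Formal Methods in System Design} 34(2), 2009.
\bibitem[Mey75]{Mey75} A.~R.~Meyer. Weak monadic second order theory of successor is not elementary-recursive. \emph{Logic Colloquium}, Lecture Notes in Mathematics 453, 1975.
\bibitem[Pur00]{Pur00} A.~Puri. Dynamical properties of timed automata. \emph{Discrete Event Dynamic Systems} 10, 2000.
\bibitem[Rab02]{Rab02} A.~Rabinovich. Finite variability interpretation of monadic logic of order. \emph{Theoretical Computer Science} 275, 2002.
\bibitem[Rob49]{Rob49} J.~Robinson. Definability and decision problems in arithmetic. \emph{Journal of Symbolic Logic} 14(2), 1949.
\bibitem[RZ26]{RZ26} G.~Regaud and M.~Zimmermann. The complexity of asynchronous HyperLTL. arXiv:2606.06091, 2026.
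\bibitem[Sch16]{Sch16} S.~Schmitz. Complexity hierarchies beyond Elementary. \emph{ACM Transactions on Computation Theory} 8(1), 2016.
\bibitem[TW26]{TW26} H.~Tan and X.~Wang. Discrete-time reachability in parametric timed automata is undecidable with two clocks and two parameters. arXiv:2612.39773, 2026.
\bibitem[TWZ16]{TWZ16} L.~Tentrup, A.~Weinert, and M.~Zimmermann. Approximating optimal bounds in Prompt-LTL realizability in doubly-exponential time. \emph{GandALF}, 2016.
\bibitem[vEB97]{vEB97} P.~van Emde Boas. The convenience of tilings. In \emph{Complexity, Logic, and Recursion Theory}, Marcel Dekker, 1997.
\bibitem[VJ85]{VJ85} R.~Valk and M.~Jantzen. The residue of vector sets with applications to decidability problems in Petri nets. \emph{Acta Informatica} 21, 1985.
\bibitem[WA24]{WA24} M.~Waga and \'E.~Andr\'e. Hyper parametric timed CTL. \emph{IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems}, 2024. arXiv:2407.21321.
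\end{thebibliography}

\end{document}
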